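# Unconditional Complexity Blowup for Strongly Convex Variational Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong convexity makes the variational formulation of a partial differential equation (PDE) well posed and forces its gradient flow to converge exponentially fast. We determine how hard the minimizer can nevertheless be for a Turing machine. We consider first-order losses on the unit cube with natural boundary conditions. Their integrands are strongly convex, of at most quadratic growth, Lipschitz in space, and computable in polynomial time.

For every rational $p\in(1,2)$ we give such a loss for four functions of three variables. It consists of a quadratic $H^1$ energy and $p$-th powers of constant-coefficient residuals, and all its data are polynomials with rational coefficients. Evaluating one component of its minimizer is EXP-complete: $n$ digits can be computed in time $2^{O(n)}$, but for some $c>0$ no algorithm computes them in time $O(2^{c\sqrt n})$. This complexity blowup depends neither on a discretization nor on an unproved separation of complexity classes.

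We also identify the structure responsible for it. Every minimizer in the class is computable in exponential time. Polynomial space suffices if the integrand has a Lipschitz gradient, if there is one unknown function, or if there is one independent variable. With two unknowns in the plane and a non-smooth integrand, local averages of the minimizer can already be EXP-hard.

## 1 Introduction

A PDE exhibits *complexity blowup* if its data can be evaluated to $n$ digits in time polynomial in $n$, while its solution cannot. Knowing which equations behave in this way separates the shortcomings of particular numerical methods from the limits of digital computation.

Suarez Cardona, Boche and Kutyniok [1] proposed to read the answer from the structure of a variational loss. They study convex, coercive losses with quadratic growth, and obtain blowup when analytic data produce a non-analytic solution. As they point out, their lower bound concerns approximation by polynomials. In that model even $|x|$ has super-polynomial complexity. They leave open the development of lower bounds that hold for every algorithm.

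Two questions therefore remain. Can a convex, well-posed problem with analytic data have a solution that no Turing machine computes in polynomial time? And which properties of the loss govern the complexity of the solution?

We answer the first question affirmatively with the following loss on $\Omega=(0,1)^3$, whose points are written $(x,y,t)$:

$$
\mathcal L_p[u]=\sum_{i=0}^3\int_\Omega\big(|\nabla u_i|^2+(u_i-f)^2\big)+\int_\Omega\mathcal P[u]. \tag{1}
$$

The penalty is

$$
\mathcal P[u]=|\partial_yu_1|^p+|\partial_yu_2|^p+|\partial_xu_3|^p+8\sum_{i=0}^3(u_i-a)_+^p+\sum_{l=0}^5(R_l[u])_+^p ,
$$

with residuals

$$
\begin{aligned}
R_0&=u_0-u_3, & R_1&=u_1-u_3-g_1, & R_2&=u_2-u_3-g_2,\\
R_3&=u_3-(u_1+u_2)-g_3, & R_4&=u_3-\tfrac12(u_1+u_2)-g_4, & R_5&=u_3-g_5 .
\end{aligned}
$$

For each rational $p\in(1,2)$ we construct polynomials $f,a,g_1,\dots,g_5$ for which the component $u_0^*$ of the minimizer is EXP-complete. Since $\mathrm P\ne\mathrm{EXP}$, it is not computable in polynomial time.

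The construction rests on three observations.

First, the solution is very small near the face $t=0$. There the $p$-th powers dominate the squares, and the loss behaves like a linear program whose constraints hold up to a small error.

Second, this error rules out a gate-by-gate simulation of an exponentially long computation, since it could double at every gate. We simulate an interactive proof instead, along which errors only add up.

Third, fixed polynomials cannot store infinitely many instances, but they can describe finitely many affine maps. These maps run a queue machine on a lattice whose spacing is set by $t$. The input of the machine is the point at which the solution is evaluated.

For the second question, we show that one unknown, one independent variable, or a Lipschitz gradient each lowers the complexity to polynomial space. In particular, this happens in (1) at $p=2$.

## 2 Related Work

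We use the bit model of real complexity theory [2]. The class EXP consists of the languages decidable in time $2^{\mathrm{poly}(n)}$, and PSPACE of those decidable in polynomial space.

The Poisson equation is complete for counting [3]. Counting lower bounds are also known for the Laplace and diffusion equations [4], for linear ordinary differential equations [5], and for the cubic Klein–Gordon equation [6]. Lipschitz ordinary differential equations [7] and linear evolution equations with variable coefficients [8] reach PSPACE. These results give blowup only if $\mathrm{FP}\ne\#\mathrm P$, $\mathrm P\neq\mathrm{PSPACE}$, or a similar conjecture holds, and they store the hard instances in non-analytic data. Analytic data have instead led to polynomial-time algorithms [6, 9].

Unconditional negative results are known when stability is weak or absent. Examples are the wave equation in the supremum norm [10] and ordinary differential equations without a global Lipschitz condition [2, 7]. In contrast, the minimizer of (1) depends Lipschitz continuously on $f$, as a map from $L^2$ to $H^1$.

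Several ingredients of our proofs are known:

- Fortnow and Lund [11] showed that EXP has public-coin interactive proofs whose verifier uses polynomial space and exponential time. We include a proof, based on the sum-check protocol [12] in the layer-by-layer form of [13].
- The P-completeness of Markov decision processes is due to [14]. Interactive proofs were used for the hardness of approximate linear programming in [15].
- Simulation of machines by affine maps goes back to [16].
- The gap between one and two unknowns has a discrete precedent in two-commodity flow [17].
- Minimum cuts in cell complexes were used for variational problems in [18].

What is new here is the realization of exponential-time computation by a single strongly convex problem with polynomial data, together with the resulting classification.

## 3 Contributions

All results concern losses that satisfy Assumption 4.1 below.

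- **Unconditional blowup from polynomial data.** For rational $1<p<2$ and suitable polynomial data, the component $u_0^*$ of the minimizer of (1) is EXP-complete. For some $c>0$, it cannot be evaluated in time $O(2^{c\sqrt n})$ (Theorem 7.3).
- **A general upper bound.** Every minimizer is $H^1$-computable in time $2^{O(n)}$. No regularity of the solution is assumed (Theorem 6.1).
- **Structural conditions for polynomial space.** A Lipschitz gradient, a single unknown, or a single independent variable suffices (Theorem 6.1).
- **Sharpness in the dimensions.** With at least two unknowns and two variables, local averages of the minimizer can be EXP-hard. The integrand in this example is neither differentiable nor polynomial in space (Theorem 7.7).

## 4 Variational Framework

Let $\Omega=(0,1)^d$. We consider losses

$$
\mathcal L[u]=\int_\Omega F(x,u,\nabla u)\,dx,\qquad u\in H^1(\Omega;\mathbb R^m),
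$$

and write $\zeta$ for the argument $(u,\nabla u)$ of $F$. No boundary values are prescribed, so minimizers satisfy natural boundary conditions.

**Assumption 4.1.** There are constants $\mu,K>0$ with the following properties.

1. The map $\zeta\mapsto F(x,\zeta)-\mu|\zeta|^2$ is convex for every $x\in\overline\Omega$.
2. We have $|F(x,\zeta)|\le K(1+|\zeta|^2)$ and $|F(x,\zeta)-F(x',\zeta)|\le K|x-x'|(1+|\zeta|^2)$.
3. For dyadic $(x,\zeta)$, the value $F(x,\zeta)$ can be computed within $2^{-n}$ in time polynomial in $n$ and the length of $(x,\zeta)$.

We call $F$ *Lipschitz smooth* if, in addition, $\nabla_\zeta F(x,\cdot)$ exists and is $K$-Lipschitz for every $x$.

By the direct method, $\mathcal L$ has a unique minimizer $u^*$. It satisfies the quadratic growth condition

$$
\mathcal L[v]-\mathcal L[u^*]\ge\mu\|v-u^*\|_{H^1}^2 . \tag{2}
$$

Next, we fix the meaning of upper and lower complexity bounds. Let $\mathcal S_\Delta$ be the space of continuous piecewise affine functions on the standard triangulation of the grid of width $\Delta$.

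**Definition 4.2.** A function $u$ is *$H^1$-computable in time $2^{O(n)}$*, or *in polynomial space*, if there are $u^{(n)}\in\mathcal S_{\Delta_n}$, with $1/\Delta_n=2^{O(n)}$, such that

- $\|u^{(n)}-u\|_{H^1}\le2^{-n}$, and
- the nodal values of $u^{(n)}$ are dyadic and can be computed from $n$ and the node within the stated resource bound.

**Definition 4.3.** A function $v\in L^2(\Omega)$ is *EXP-hard in the mean* if the following holds for every language $L\in\mathrm{EXP}$. From a word $w$ one can compute, in polynomial time, a box $B_w\subset\Omega$ with dyadic corners and a dyadic number $\tau_w>0$ such that

$$
\operatorname{avg}_{B_w}v\le\tau_w\quad\text{if }w\in L,\qquad\qquad \operatorname{avg}_{B_w}v\ge2\tau_w\quad\text{if }w\notin L .
$$

A continuous function $v$ is *pointwise EXP-hard* if its values satisfy these inequalities at every point of $B_w$.

**Remark 4.4.** A pointwise EXP-hard function is not polynomial-time computable in the sense of Ko and Friedman [2]. It is also EXP-hard in the mean.

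Hardness in the mean excludes polynomial-time computation of integrals over boxes, on which the representations in [19] are based. It therefore excludes approximation within $2^{-n}$ in $L^2$ by polynomials of degree $\mathrm{poly}(n)$ with polynomial-time coefficients, the notion used in [1]. It also excludes $H^1$-computability in polynomial space, unless $\mathrm{PSPACE}=\mathrm{EXP}$.

## 5 Finite-Dimensional Approximations

This section obtains an approximation rate from Assumption 4.1 alone. Constants depend only on $d,m,\mu,K$.

After adding a constant to $F$, we may assume $F\ge\frac\mu2|\zeta|^2$. Then $\|u^*\|_{H^1}\le C$. Convexity and the growth bound give

$$
|F(x,\zeta)-F(x,\zeta')|\le C(1+|\zeta|+|\zeta'|)\,|\zeta-\zeta'| . \tag{3}
$$

Let $h=2^{-n}\le\frac14$ and $\Delta=h^{d+3}$. Let $\eta$ be the probability density proportional to $\prod_i(1-y_i^2)_+^3$. Define

$$
u_h(x)=\int u^*\big((1-2h)x+h(\mathbf 1+y)\big)\,\eta(y)\,dy,\qquad \mathbf 1=(1,\dots,1).
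$$

**Lemma 5.1.** We have $\|u_h\|_{C^2}\le Ch^{-d-2}$. If the nodal values of $v\in\mathcal S_\Delta$ are within $h\Delta$ of those of $u_h$, then

$$
\mathcal L[v]\le\min\mathcal L+Ch\qquad\text{and}\qquad\|v-u^*\|_{H^1}^2\le Ch .
$$

*Proof.* See Appendix A. ∎

In particular, let $\mathcal S'_\Delta\subset\mathcal S_\Delta$ be the finite set of functions whose nodal values have all components in $h\Delta\mathbb Z\cap[-Ch^{-d-2},Ch^{-d-2}]$. Minimizing over $\mathcal S'_\Delta$ determines $\min\mathcal L$ up to $O(h)$.

We also use the cubature loss and the discrete norm

$$
\mathcal L_\Delta[v]=\sum_\sigma|\sigma|\,F\big(x_\sigma,v(x_\sigma),\nabla v|_\sigma\big),\qquad \|v\|_\Delta^2=\sum_\sigma|\sigma|\big(|v(x_\sigma)|^2+\big|\nabla v|_\sigma\big|^2\big),
$$

where $x_\sigma$ is the barycenter of the simplex $\sigma$. Replacing $v$ by its barycentric values changes it by at most $C\Delta\|\nabla v\|_{L^2}$ in $L^2$. Hence $\|\cdot\|_\Delta$ is uniformly equivalent to the $H^1$ norm. By (3) and Assumption 4.1, we have $|\mathcal L_\Delta[v]-\mathcal L[v]|\le C\Delta(1+\|v\|_{H^1}^2)$. Thus the minimizer of $\mathcal L_\Delta$ has bounded norm, and

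$$
\min_{\mathcal S_\Delta}\mathcal L_\Delta=\min\mathcal L+O(h). \tag{4}
$$

The next lemma reduces the computation of minimizers to that of minimal values.

**Lemma 5.2.** If $\|\psi\|_{L^2}\le1$ and $\tau>0$, then

$$
\left|\frac1\tau\Big(\min_v\Big\{\mathcal L[v]+\tau\int_\Omega\psi v_i\Big\}-\min\mathcal L\Big)-\int_\Omega\psi u_i^*\right|\le\frac{\tau}{4\mu}.
$$

*Proof.* Taking $v=u^*$ gives one direction. The other follows from (2) and the inequality $\mu r^2-\tau r\ge-\tau^2/(4\mu)$. ∎

## 6 Complexity of PDE Solutions: Upper Bounds

We now relate the structure of the loss to the resources needed for its minimizer.

**Theorem 6.1.** Under Assumption 4.1, the minimizer $u^*$ is $H^1$-computable in time $2^{O(n)}$. It is $H^1$-computable in polynomial space in each of the following cases:

- (a) $F$ is Lipschitz smooth;
- (b) $d=1$;
- (c) $m=1$.

The proof uses three known facts.

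*Convex minimization.* A convex function on $\mathbb R^D$, given by an evaluation oracle, can be minimized over a ball to accuracy $2^{-n}$ in oracle-polynomial time [20, Theorem 4.3.13].

*Minimum cuts.* The minimum cut value of a directed network with capacities written in unary is computable in polylogarithmic space. Indeed, this problem reduces in logarithmic space to bipartite perfect matching [21], which has uniform circuits of quasi-polynomial size and polylogarithmic depth [22].

*Recomputation.* Consider polynomially many arrays, each with exponentially many entries of polynomial length. Suppose each entry is computable in polynomial space with access to the earlier arrays. Then all entries are computable in polynomial space, by recomputing them when needed.

*Proof of Theorem 6.1.* Each component of a nodal value of $u_h$ equals $2^{O(n)}\int\psi u_i^*$ for an explicit function $\psi$ whose supremum and Lipschitz constant are at most one. For $\tau\le1$, adding $\tau\psi u_i$ to $F$ preserves Assumption 4.1 with uniform constants. It also preserves (a), (b) and (c). By Lemmas 5.1 and 5.2, it therefore suffices to compute $\min\mathcal L$ up to $O(h)$, using only $\mu$, $K$ and evaluations of $F$.

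*General case.* The convex function $\mathcal L_\Delta$ has $2^{O(n)}$ variables, and its minimizer lies in a ball of radius $2^{O(n)}$. The claim follows from (4) and convex minimization.

*Case (a).* Let $G$ be the Gram matrix of $\|\cdot\|_\Delta$ in the nodal basis. The Euler step

$$
v\mapsto v-K^{-1}G^{-1}\nabla\mathcal L_\Delta[v]
$$

is a contraction in this norm, with factor $1-2\mu/K$ independent of $\Delta$. Hence $O(n)$ steps from zero suffice, even if every step has an error $2^{-Cn}$.

The gradient of $F$ is obtained from difference quotients. The spectrum of $G$ lies in $[2^{-Cn},2^{Cn}]$. With $\theta=2^{-Cn}$ and $B=I-\theta G$, the product

$$
\theta\prod_{j<J}\big(I+B^{2^j}\big)
$$

approximates $G^{-1}$ to the required accuracy for some $J=O(n)$. Since $\|B\|\le1$, rounding errors grow by a factor $2^{O(n)}$ at most. The whole computation thus consists of $O(n)$ arrays of $O(n)$-bit numbers, and recomputation applies.

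*Case (b).* Minimizing $\mathcal L$ over $\mathcal S'_\Delta$ is a shortest path problem in a layered graph with $2^{O(n)}$ vertices. The edge lengths are approximated by Riemann sums. Then $O(n)$ min-plus matrix squarings solve the problem, and recomputation applies again.

*Case (c).* Let $\mathcal A$ be the set of affine functions that occur as pieces of members of $\mathcal S'_\Delta$. It has $2^{O(n)}$ elements. Their graphs divide $\Omega\times\mathbb R$ into $2^{O(n)}$ open convex cells. These cells are the vertices of a network, whose source is the bottom cell and whose sink is the top cell.

Consider a facet on the graph of $\ell\in\mathcal A$, with projection $D\subset\Omega$. Join the cell below it to the cell above it by an arc of capacity

$$
\int_DF(x,\ell,\nabla\ell)\,dx\ge0 ,
$$

and give the reverse arc infinite capacity. For each $v\in\mathcal S'_\Delta$, the cells below the graph of $v$ form a cut of capacity $\mathcal L[v]$.

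Conversely, let $S$ be the source side of a finite cut. A generic vertical line leaves $S$ exactly once, at a height $v(x)$. The function $v$ is piecewise affine with pieces in $\mathcal A$. Suppose that two pieces had different limits at some $x_0\in\Omega$. Between these limits there is a point above $x_0$ that lies on none of the graphs. Its open cell would belong both to $S$ and to the complement of $S$, which is impossible. So $v$ extends continuously, belongs to $H^1$, and the cut has capacity $\mathcal L[v]$.

The minimum cut therefore equals $\min\mathcal L+O(h)$. Since $d$ is fixed, each cell and each facet contains a rational point with $O(n)$ bits. Exhaustive search in polynomial space provides canonical names and adjacencies, and Riemann sums provide the capacities.

Round the finite capacities to multiples of $2^{-Cn}$, rescale them to integers, and replace infinity by a number exceeding their sum. The resulting unary network has size $2^{O(n)}$, and each of its bits is computable in polynomial space. Its minimum cut is then computable in space polynomial in $n$. ∎

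## 7 Complexity of PDE Solutions: Blowup

We first describe the machines to be simulated. We then treat the loss (1) and a planar example.

### 7.1 Queue Machines

**Definition 7.1.** A *queue machine* has a finite set $Q$ of states and an initial state $q_0$. For a queue length $s$, put $M=2^s$. A configuration is a pair $(q,N)$ with $q\in Q$ and $N\in\{0,\dots,M-1\}$. Each state has one of five types.

- A *read* state carries pairs $(q^{(\alpha)},b_\alpha)\in Q\times\{0,1\}$ for $\alpha=0,1$. If $\alpha$ is the leading one of the $s$ bits of $N$, the next configuration is $(q^{(\alpha)},\,2N-\alpha M+b_\alpha)$.
- At a *choice* state, a player selects one of two successor states.
- At a *coin* state, a fair coin selects one of two successor states.
- At an *accepting* state or a *rejecting* state, the machine stops.

Choice and coin states leave $N$ unchanged.

Let $\operatorname{val}(q,N)\in[0,1]$ be one minus the supremum, over all strategies of the player, of the probability of acceptance. It vanishes at accepting states and is preserved by read steps. At a choice state it is the minimum of the two successor values, and at a coin state it is their mean.

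From now on, $L$ denotes the language of triples $\langle\mathcal M,z,1^j\rangle$ such that the Turing machine $\mathcal M$ accepts $z$ within $2^j$ steps. It is EXP-complete and decidable in time $2^{O(|w|)}$. By the time hierarchy theorem, it is not decidable in time $O(2^{c|w|})$ for some $c>0$.

The following is a form of the theorem of Fortnow and Lund [11].

**Proposition 7.2.** There is a queue machine with the following property. For every constant $s_0$, there is a polynomial-time map $w\mapsto(s,N_w)$, with $s_0+|w|\le s=O(1+|w|^2)$, such that:

1. if $w\in L$, then under some strategy every play from $(q_0,N_w)$ accepts within $M$ steps;
2. if $w\notin L$, then $\operatorname{val}(q_0,N_w)\ge\frac12$.

*Proof.* See Appendix B. ∎

### 7.2 An Elliptic System with Polynomial Data

We can now state the main result.

**Theorem 7.3.** Let $p\in(1,2)$ be rational. There are polynomials $f,a,g_1,\dots,g_5\in\mathbb Q[x,y,t]$ for which the loss (1) has the following properties.

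1. It is differentiable and satisfies Assumption 4.1 with $\mu=1$.
2. The component $u_0^*$ of its minimizer belongs to $C^1(\overline\Omega)$ and is pointwise EXP-hard.
3. At dyadic points with at most $n$ bits per coordinate, $u_0^*$ can be evaluated within $2^{-n}$ in time $2^{O(n)}$. For some $c>0$, no deterministic Turing machine does so in time $O(2^{c\sqrt n})$.

To begin the construction, fix an integer $k\ge35/(2-p)$ and a power $\gamma$ of $\frac12$ with $(2k^2+1)\gamma^{2-p}\le1$. Set

$$
a=\gamma t^k,\qquad f=\gamma t^{k-9}.
$$

The proof of the theorem relies on three lemmas. The first contains the required estimates for the minimizer.

**Lemma 7.4.** Let $g_1,\dots,g_5$ be polynomials that are nonnegative on $\overline\Omega$, and let $u$ minimize (1).

1. Suppose that $V\in C^2(\overline\Omega;\mathbb R^4)$ has zero normal derivative on the faces of the cube, that $\mathcal P[V]=0$, and that $-\Delta V_i+V_i\le f$ for all $i$. Then $u_i\ge V_i$ for all $i$.
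2. We have $0\le u_i\le2a$.
3. For $0<\varepsilon\le\frac14$, we have $\int_{\{t<2\varepsilon\}}\mathcal P[u]\le C\varepsilon^{2k-8}$.
4. We have $u_0\in C^1(\overline\Omega)$ and $-\Delta u_0\le f$.

*Proof.* See Appendix C. ∎

Next, we express the queue machine through affine maps. The integer $N$ is represented by the real number $\xi=Nt$, where $t$ is close to $1/M$. A read step then becomes $\xi\mapsto2\xi-\alpha+b_\alpha t$.

An affine map cannot inspect the leading bit, and repeated doubling amplifies errors. We resolve both problems with an additional state $\star$. It tests whether its argument is a nonnegative multiple of $t$ by counting down to zero.

An *instruction* $j$ is an inequality between functions $W_q$, $q\in Q\cup\{\star\}$, of the form

$$
W_{q_j}(\xi,t)\le\theta_j\Big[W_{q_j^1}\big(\varphi_j^1(\xi,t),t\big)+W_{q_j^2}\big(\varphi_j^2(\xi,t),t\big)\Big]. \tag{5}
$$

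We use the following finite list of instructions.

| State $q_j$ | $\theta_j$ | $q_j^1$ | $\varphi_j^1$ | $q_j^2$ | $\varphi_j^2$ |
|---|---|---|---|---|---|
| read, for $\alpha=0$ | $1$ | $q^{(0)}$ | $2\xi+b_0t$ | $\star$ | $1-t-\varphi_j^1$ |
| read, for $\alpha=1$ | $1$ | $q^{(1)}$ | $2\xi-1+b_1t$ | $\star$ | $\varphi_j^1$ |
| choice, for each successor $q'$ | $\frac12$ | $q'$ | $\xi$ | $q'$ | $\xi$ |
| coin, with successors $q',q''$ | $\frac12$ | $q'$ | $\xi$ | $q''$ | $\xi$ |
| accepting | $\frac12$ | $\star$ | $\xi$ | $\star$ | $\xi$ |
| $\star$ | $\frac12$ | $\star$ | $\xi-t$ | $\star$ | $\xi-t$ |

Fix a smooth function $\rho:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac1{16},\frac1{16}]$ and is supported in $[-\frac18,\frac18]$. For a given queue length, define

$$
W_q(\xi,t)=\sum_{N=0}^{M-1}\operatorname{val}(q,N)\,\rho\Big(\frac\xi t-N\Big)\quad(q\in Q),\qquad
W_\star(\xi,t)=1-\sum_{N\ge0}\rho\Big(4\Big(\frac\xi t-N\Big)\Big).
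$$

These functions take values in $[0,1]$ and are $(C/t)$-Lipschitz in $\xi$. Moreover, $W_\star(0,t)=0$.

**Lemma 7.5.** If $|1/t-M|\le\frac1{32}$, then (5) holds for every instruction and every $\xi\in\mathbb R$.

*Proof.* For choice, coin and accepting states, this follows from the properties of $\operatorname{val}$. For $\star$, replacing $\xi$ by $\xi-t$ removes one term of the sum and so increases $W_\star$.

Consider the instruction of a read state $q$ for the bit $\alpha$. We may assume $W_q(\xi,t)>0$ and $W_\star(\varphi_j^2,t)<1$, since otherwise (5) is trivial. Then $\xi/t=N+e$ with $0\le N<M$ and $|e|\le\frac18$. Also, $\varphi_j^2/t$ is within $\frac1{32}$ of a nonnegative integer.

Put $\sigma=1/t-M$ and $N'=2N-\alpha M+b_\alpha$. Then

$$
\frac{\varphi_j^2}{t}=\begin{cases}N'+(2e-\sigma),&\alpha=1,\\ M-1-N'-(2e-\sigma),&\alpha=0.\end{cases}
$$

Since $|2e-\sigma|\le\frac9{32}$, the nearby integer is $N'$ in the first case and $M-1-N'$ in the second. Its nonnegativity forces $\alpha$ to be the leading bit of $N$. We also obtain $|2e-\sigma|\le\frac1{32}$, and hence

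$$
\big|\varphi_j^1/t-N'\big|=|2e-\alpha\sigma|\le\tfrac1{16}.
$$

Therefore $W_{q^{(\alpha)}}(\varphi_j^1,t)=\operatorname{val}(q^{(\alpha)},N')=\operatorname{val}(q,N)\ge W_q(\xi,t)$. ∎

We now encode the instructions in polynomials. Choose distinct dyadic points $x_j\in(0,1)$, one for each instruction, and distinct dyadic points $y_q\in(0,1)$, one for each $q\in Q\cup\{\star\}$. Choose $r>0$ so that, in each of the two families, the closed intervals of radius $2r$ around these points are disjoint and contained in $(0,1)$.

Let $J$ be a set of instructions. Suppose that each $j\in J$ is assigned a state $e_j$ and a map $\varphi_j(\xi,t)=\lambda_j\xi+\beta_j+\beta_j't$ with integer coefficients and $|\lambda_j|\le2$. Put

$$
\ell_j=y-y_{e_j}-\lambda_j(x-x_j)-t^2(\beta_j+\beta_j't).
$$

In the local coordinates $\xi=(x-x_j)/t^2$ and $\eta=(y-y_{e_j})/t^2$, this reads $\ell_j=t^2\big(\eta-\varphi_j(\xi,t)\big)$. Define

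$$
G=a\Big[t^{-11}\sum_{j\in J}\ell_j^2\prod_{i\in J\setminus\{j\}}(x-x_i)^8+t^{-1}\prod_{j\in J}(x-x_j)^2+t^3\Big]. \tag{6}
$$

Since $k\ge11$, this is a polynomial with rational coefficients, and it is nonnegative on $\overline\Omega$. The remaining data are chosen as follows.

- For $i=1,2$, the polynomial $g_i$ is (6) for all instructions, with $(e_j,\varphi_j)=(q_j^i,\varphi_j^i)$.
- The polynomial $g_3$ is (6) for the instructions with $\theta_j=1$, with $e_j=q_j$ and $\varphi_j=\xi$.
- The polynomial $g_4$ is (6) for the instructions with $\theta_j=\frac12$, with $e_j=q_j$ and $\varphi_j=\xi$.
- Finally, $g_5=a\,[\,t^{-11}(y-y_\star)^2+t^3\,]$.

None of these polynomials depends on $w$ or $s$.

**Lemma 7.6.** There are constants $t_0,c_0,C>0$ such that the polynomial (6) has the following properties.

1. At each point of $\overline\Omega$ with $0<t\le t_0$, either $G\ge a$, or there is $j\in J$ with $|x-x_j|\le r$, $|y-y_{e_j}|\le r$ and
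$$
G\ge c_0\,a\,t^{-2}\,|\eta-\varphi_j(\xi,t)| .
$$
2. Let $j\in J$, $\xi\in[0,1]$ and $0<\varepsilon\le t_0$. Then $G\le C\varepsilon^{k+3}$ on the cube of half-side $\varepsilon^7$ centered at
$$
\big(x_j+\varepsilon^2\xi,\ y_{e_j}+\varepsilon^2\varphi_j(\xi,\varepsilon),\ \varepsilon\big).
$$

*Proof.* (1) If $|x-x_j|\ge r/4$ for all $j\in J$, the second term of (6) exceeds $a$ for small $t$. Otherwise $|x-x_j|<r/4$ for one $j$, and the product multiplying $\ell_j^2$ is at least a constant $c^2>0$.

If also $|y-y_{e_j}|>r$, then $|\ell_j|\ge r/4$ for small $t$, and the first term exceeds $a$. In the remaining case,

$$
G/a\ge c^2t^{-11}\ell_j^2+t^3\ge2c\,t^{-4}|\ell_j|=2c\,t^{-2}|\eta-\varphi_j(\xi,t)| .
$$

(2) The polynomial $\ell_j$ vanishes at the center of the cube. On the cube we therefore have $|\ell_j|\le C\varepsilon^7$, as well as $|x-x_j|\le2\varepsilon^2$. Inside the bracket in (6), the $j$-th summand of the first term contributes $O(\varepsilon^{14-11})$. Every other summand contains the factor $(x-x_j)^8$ and contributes $O(\varepsilon^{16-11})$. The last two terms are $O(\varepsilon^3)$. ∎

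With these lemmas in hand, we prove the main result.

*Proof of Theorem 7.3.* Part 1 is immediate from (1). Write $u=u^*$. By Lemma 7.4, $u_0\in C^1(\overline\Omega)$.

Given a word $w$, take $(s,N_w)$ from Proposition 7.2 and put

$$
\varepsilon=2^{-s}=1/M,\qquad\delta=\varepsilon^7,\qquad z_w=\big(\tfrac12,\ y_{q_0}+N_w\varepsilon^3,\ \varepsilon\big).
$$

All constants below are independent of $w$ and $s$. We choose $s_0$ at the end, so that $\varepsilon$ is as small as they require. Let $B_w$ be the cube of half-side $\delta/2$ centered at $z_w$, and let $\tau_w=\gamma\varepsilon^k/8$.

**Step 1: if $w\notin L$, then $u_0\ge2\tau_w$ on $B_w$.**

Let $\chi(t)=\rho\big(4(1/t-M)\big)$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-r,r]$, and supported in $(-2r,2r)$. Define

$$
V_0=V_3=a\chi\sum_q\kappa(y-y_q)\,W_q\Big(\frac{y-y_q}{t^2},t\Big),
$$

$$
V_i=a\chi\sum_j\kappa(x-x_j)\,W_{q_j^i}\Big(\varphi_j^i\Big(\frac{x-x_j}{t^2},t\Big),t\Big),\qquad i=1,2.
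$$

We verify the hypotheses of Lemma 7.4(1). The functions $V_i$ are smooth, have zero normal derivative, and satisfy $0\le V_i\le a$. The arguments of $\rho$ that occur in them have first derivatives $O(t^{-4})$ and second derivatives $O(t^{-5})$. Since $t\le2\varepsilon$ on the support of $\chi$, we obtain there

$$
|\Delta V_i|+|V_i|\le Ca\,t^{-8}\le f .
$$

It remains to show $\mathcal P[V]=0$. The three derivative terms and the terms $(V_i-a)_+$ vanish, and $R_0[V]=0$. For $1\le l\le5$, the inequality $R_l[V]\le0$ is trivial wherever $\chi=0$ or $g_l\ge a$.

At the other points, for $l\le4$, Lemma 7.6(1) supplies an instruction $j$ for which both cutoffs $\kappa$ equal one. For $l=1,2$, we then have

$$
V_l-V_3=a\chi\Big[W_{q_j^l}\big(\varphi_j^l(\xi,t),t\big)-W_{q_j^l}(\eta,t)\Big]\le Ca\,t^{-1}\big|\eta-\varphi_j^l(\xi,t)\big|\le g_l .
$$

For $l=3,4$, Lemma 7.5 gives

$$
V_3-\theta_j(V_1+V_2)\le a\chi\big[W_{q_j}(\eta,t)-W_{q_j}(\xi,t)\big]\le Ca\,t^{-1}|\eta-\xi|\le g_l .
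$$

For $l=5$, we have $g_5\ge a$ unless $|y-y_\star|\le r$. In that case, put $\eta=(y-y_\star)/t^2$. Since $W_\star(0,t)=0$,

$$
V_3\le Ca\,t^{-1}|\eta|\le2a\,t^{-2}|\eta|\le g_5 .
$$

Lemma 7.4(1) now yields $u_0\ge V_0$. On $B_w$, we have $1/t-M=O(\varepsilon^5)$ and $(y-y_{q_0})/t^3-N_w=O(\varepsilon^4)$. Therefore, on $B_w$,

$$
u_0\ge a\operatorname{val}(q_0,N_w)\ge\gamma\varepsilon^k/4=2\tau_w .
$$

**Step 2: if $w\in L$, then $u_0\le\tau_w$ on $B_w$.**

Let $D\subset\Omega\cap\{t<2\varepsilon\}$ be a box of volume at least $\delta^3$. By Hölder's inequality and Lemma 7.4(3), each of the functions $(R_l[u])_+$, $|\partial_yu_1|$, $|\partial_yu_2|$ and $|\partial_xu_3|$ has average over $D$ at most

$$
\big(C\delta^{-3}\varepsilon^{2k-8}\big)^{1/p}\le C\varepsilon^{(2k-29)/p}\le C\varepsilon^{k+3}. \tag{7}
$$

The last inequality uses $k(2-p)\ge35>29+3p$.

Write $I(z)=(z-\delta,z+\delta)$. For $0\le N<M$, define the averages

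$$
\begin{aligned}
X(q,N)&=\text{the average of }u_3\text{ over }(0,1)\times I(y_q+N\varepsilon^3)\times I(\varepsilon),\\
Y_i(j,N)&=\text{the average of }u_i\text{ over }I(x_j+N\varepsilon^3)\times(0,1)\times I(\varepsilon),\qquad i=1,2.
\end{aligned}
$$

In any of these averages, we may replace the factor $(0,1)$ by a subinterval at a cost of $C\varepsilon^{k+3}$. This follows from the fundamental theorem of calculus along that direction, together with (7).

Suppose that instruction $j$ satisfies $\varphi_j^i(N\varepsilon,\varepsilon)=N_i\varepsilon$ with integers $0\le N_i<M$, for $i=1,2$. Average $R_i$ over the cube of half-side $\delta$ centered at $(x_j+N\varepsilon^3,\ y_{q_j^i}+N_i\varepsilon^3,\ \varepsilon)$. By (7) and Lemma 7.6(2),

$$
Y_i(j,N)\le X(q_j^i,N_i)+C\varepsilon^{k+3}.
$$

In the same way, average $R_3$ or $R_4$, according to the value of $\theta_j$, over the cube centered at $(x_j+N\varepsilon^3,\ y_{q_j}+N\varepsilon^3,\ \varepsilon)$. Combining the three inequalities gives

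$$
X(q_j,N)\le\theta_j\big[X(q_j^1,N_1)+X(q_j^2,N_2)\big]+E,\qquad E=C\varepsilon^{k+3}. \tag{8}
$$

Averaging $R_5$ gives $X(\star,0)\le E$. Applying (8) to the instruction of $\star$ then yields

$$
X(\star,N)\le(N+1)E\le ME .
$$

Now follow the strategy of Proposition 7.2(1). At a read state, use the instruction for the true leading bit. Both $N_1$ and $N_2$ then lie in $\{0,\dots,M-1\}$, so (8) applies.

At an accepting configuration, (8) gives $X\le(M+1)E$. At every other configuration reached, $X$ exceeds the largest of its values at the successors allowed by the strategy by at most $(M+1)E$. All plays end within $M$ steps. By induction,

$$
X(q_0,N_w)\le(M+1)^2E\le C\varepsilon^{k+1}.
$$

Let $D_w$ be the cube of half-side $\delta$ centered at $z_w$. Averaging $R_0$ over $D_w$ gives $\operatorname{avg}_{D_w}u_0\le C\varepsilon^{k+1}$.

For $z\in B_w$, the ball of radius $\delta/2$ around $z$ lies in $D_w$. Since $u_0\ge0$ and $-\Delta u_0\le f$, the mean value inequality yields

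$$
u_0(z)\le C\operatorname{avg}_{D_w}u_0+C\delta^2\sup_{D_w}f\le C\varepsilon^{k+1}\le\tau_w .
$$

As $L$ is EXP-complete, Steps 1 and 2 prove part 2.

**Step 3: running time.**

Evaluating $u_0(z_w)$ within $\tau_w/4$ decides whether $w\in L$. This requires $n=ks+O(1)=O(1+|w|^2)$ digits, and the coordinates of $z_w$ have fewer than $n$ bits. For sufficiently small $c$, an algorithm with running time $O(2^{c\sqrt n})$ would therefore contradict the time lower bound for $L$.

Finally, $u_0$ is Lipschitz. Its point values are thus determined within $2^{-n}$ by its averages over boxes of side $2^{-n}/C$. Theorem 6.1 computes these averages in time $2^{O(n)}$. ∎

### 7.3 Two Unknowns in the Plane

If the integrand may depend on space in an arbitrary polynomial-time way, hardness appears in the smallest dimensions that Theorem 6.1 leaves open.

**Theorem 7.7.** For all $d,m\ge2$, there is an integrand satisfying Assumption 4.1 such that one component of the minimizer is EXP-hard in the mean.

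*Proof.* It suffices to treat $d=m=2$. In higher dimensions, add the squares of all additional unknowns and derivatives. The minimizer is then the planar one, extended trivially.

**Construction.** For a word $w$, index the configurations of the queue machine by $v$, and let $v_0=(q_0,N_w)$. Consider the inequalities

- $X_v\le X_{v'}$ for every successor $v'$ of a read or choice configuration $v$;
- $X_v\le\frac12(X_{v'}+X_{v''})$ at a coin configuration;
- $X_v\le0$ at an accepting configuration.

Write them as $\sum_vA_{jv}X_v\ge0$. They are satisfied by $X=\operatorname{val}$. If $w\in L$, then every vector that satisfies them up to an error $E$ has $X_{v_0}\le(M+1)E$.

Let $i$ be the integer with binary expansion $1w$. Choose a dyadic square $S_w\subset(\frac1{i+1},\frac1i)\times(0,1)$ with side comparable to $i^{-2}$, and rescale it to $[-8,8]^2$. Below, $\Lambda$ denotes various quantities of size $2^{O(s)}$.

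In the rescaled coordinates, choose equally spaced dyadic intervals $I_v\subset[-\frac12,\frac12]$, of length at least $1/\Lambda$, whose threefold dilates are disjoint. Let $\phi_v(x)$ be the tent function on $I_v$ with integral one. Let $\psi_j(y)$ be equally spaced tent functions with integral one, slopes at most $\Lambda$, and disjoint supports in $[-\frac12,\frac12]$. Put

$$
K_v=I_v\times[-\tfrac12,\tfrac12],\qquad H(x,y)=\sum_{j,v}A_{jv}\,\phi_v(x)\psi_j(y).
$$

Choose piecewise polynomial cutoffs $\lambda_0,\lambda_1,\lambda_2$ with values in $[0,1]$ and Lipschitz constants at most $\Lambda$, as follows.

- $\lambda_0=1$ on $[-7,7]^2\setminus(-2,2)^2$, and $\lambda_0=0$ on $[-1,1]^2$ and on $\partial S_w$.
- $\lambda_1=1$ on $[-3,3]^2$, and $\lambda_1=0$ outside $[-4,4]^2$.
- $\lambda_2=1$ on each $K_v$, and $\lambda_2=0$ outside the rectangles $K_v'=2I_v\times[-\frac34,\frac34]$, where $2I_v$ is the concentric dilate.

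With derivatives taken in the rescaled coordinates, set

$$
G_w[u]=\lambda_0\big(|u_1|+|u_2|\big)+\lambda_1(\partial_xu_1-Hu_2)_++\lambda_2|\nabla u_2| .
$$

The integrand $F$ is $|u|^2+|\nabla u|^2$ in the original coordinates. On each $S_w$, we add to it the term

$$
\omega\,G_w[u]-\beta\,\phi_{v_0}\psi_1u_2,\qquad\omega=2^{-C_1s},\quad\beta=2^{-2C_2s}.
$$

For large $C_1$ and $C_2\ge C_1$, parts 1 and 2 of Assumption 4.1 hold. Part 3 holds because a dyadic point determines the relevant word, configuration and inequality in polynomial time. We fix $C_1$ and choose $C_2$ last. The quantities $\Lambda$ do not depend on $C_2$.

**Decoupling of the squares.** Let $u=u^w$ minimize $\mathcal L_w=\int_{S_w}F$ over $H^1(S_w;\mathbb R^2)$. Comparison with zero gives

$$
\|u\|_{H^1}\le\Lambda\beta,\qquad\int G_w[u]\le\Lambda\beta^2. \tag{9}
$$

We use the nondegeneracy argument for obstacle problems [23]. On the frame $(-7,7)^2\setminus[-4,4]^2$, each component satisfies

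$$
\Delta u_i\in\varrho^2\big(u_i+\tfrac\omega2\operatorname{sign}u_i\big),
$$

where $\varrho$ is the scaling factor and $\operatorname{sign}0=[-1,1]$. Thus $|u_i|$ is continuous and subharmonic there, and $\Delta|u_i|\ge\nu:=\varrho^2\omega/2$ wherever $u_i\ne0$.

Let $z\in\partial[-5,5]^2$. By (9) and the mean value inequality, $|u_i|\le\Lambda\beta$ on the disk of radius $\frac12$ around $z$. Suppose that $u_i(z)\ne0$. Apply the maximum principle to $|u_i|-\frac\nu4|\cdot-z|^2$ on the part of this disk where $u_i\neq0$. It gives a point of the boundary circle with $|u_i|\ge\nu/16$, which is impossible for large $C_2$.

So $u=0$ on $\partial[-5,5]^2$, and by minimality also outside that square. Extend each $u^w$ by zero. By (9) and $s\ge|w|$, the sum $\sum_wu^w$ converges in $H^1(\Omega)$ for large $C_2$. It minimizes the integral over each square and over the complement of the squares. Hence it equals $u^*$.

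Let $X_v$ be the average of $u_2$ over $K_v$. By (9) and the Poincaré inequality,

$$
\int_{K_v}|u_2-X_v|\le\Lambda\beta^2. \tag{10}
$$

**The case $w\in L$.** Let $\vartheta(x)$ equal $1$ on $[-2,2]$, decrease linearly to $0$ at $\pm3$, and vanish elsewhere. By (9),

$$
\int\vartheta\psi_j(\partial_xu_1-Hu_2)\le\Lambda\beta^2,\qquad\Big|\int\vartheta\psi_j\,\partial_xu_1\Big|=\Big|\int\vartheta'\psi_ju_1\Big|\le\Lambda\beta^2 .
$$

By (10), the integral $\int\vartheta\psi_jHu_2$ equals $\|\psi_j\|_{L^2}^2\sum_vA_{jv}X_v$ up to an error $\Lambda\beta^2$. Therefore $\sum_vA_{jv}X_v\ge-\Lambda\beta^2$ for all $j$, and so $X_{v_0}\le\Lambda\beta^2$.

**The case $w\notin L$.** Choose a $\Lambda$-Lipschitz function $U_2$, supported in $[-1,1]^2$, that equals $\operatorname{val}(v)$ on each $K_v'$. For $|x|\le1$, put

$$
U_1(x,y)=\int_{-1}^xHU_2\,dx'-\frac{x+1}2\int_{-1}^1HU_2\,dx',
$$

and put $U_1=0$ elsewhere. The last integral equals $\sum_j\psi_j(y)\sum_vA_{jv}\operatorname{val}(v)\ge0$. Hence $G_w[U]=0$.

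For $\alpha>0$, we obtain $\mathcal L_w[\alpha U]\le\Lambda\alpha^2-\alpha\beta/\Lambda$. Optimizing over $\alpha$ gives $\mathcal L_w[u]\le-\beta^2/\Lambda$. Only the linear term of $F$ can be negative, so $\int\phi_{v_0}\psi_1u_2\ge\beta/\Lambda$. By (10),

$$
X_{v_0}\ge\beta/\Lambda-\Lambda\beta^2 .
$$

For large $C_2$, Definition 4.3 therefore holds for $u_2^*$, with $B_w=K_{v_0}$ and $\tau_w=\beta^{3/2}$. ∎

Combining Theorems 6.1, 7.3 and 7.7 gives the following classification.

**Corollary 7.8.** Assume $\mathrm{PSPACE}\ne\mathrm{EXP}$.

1. For given $d$ and $m$, all minimizers under Assumption 4.1 are $H^1$-computable in polynomial space if and only if $\min\{d,m\}=1$.
2. For rational $p\in(1,2]$, the minimizers of (1) for all rational polynomial data are $H^1$-computable in polynomial space if and only if $p=2$.

### 7.4 Scope of the Results

**Remark 7.9 (Relation to the variational framework).** The loss in Theorem 7.3 is differentiable, convex and coercive, has quadratic growth, and has analytic data, as in [1]. It does not satisfy the Lipschitz condition on the gradient assumed there. Its gradient is only locally Hölder continuous, with an exponent $p-1$ that may be arbitrarily close to one. By Theorem 6.1(a), no EXP-hard example has a Lipschitz smooth integrand, unless $\mathrm{PSPACE}=\mathrm{EXP}$.

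**Remark 7.10 (Nature of the lower bound).** The loss (1) was designed for this purpose. The lower bound concerns the worst case over evaluation points, and the hard points accumulate at the face $t=0$. We make no claim about typical data, or about the cost at a single fixed point. We also do not claim that the polynomial-space bounds in Theorem 6.1 are optimal.

## 8 Conclusion

Under Assumption 4.1, the worst-case complexity of minimizers is exponential time. This class is reached by a single elliptic system with polynomial data. Convexity, coercivity, quadratic growth and analyticity of the data therefore do not guarantee polynomial-time computability, whatever algorithm is used. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, reaching this class requires several unknowns, several variables, and a gradient that is not Lipschitz.

Two questions remain open. The first is whether the lower bound $2^{c\sqrt n}$ can be raised to $2^{cn}$. The square root comes only from the quadratic queue length in Proposition 7.2. The second is whether polynomial data suffice with two unknowns or in two dimensions.

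## Appendix A

*Proof of Lemma 5.1.* The argument combines mollification with a variation of the domain, in the spirit of [24].

For $y\in[-1,1]^d$, the map $\Phi_y(x)=(1-2h)x+h(\mathbf 1+y)$ sends $\Omega$ into itself and moves points by $O(h)$. Put

$$
Z(x)=\int(u^*,\nabla u^*)(\Phi_y(x))\,\eta(y)\,dy .
$$

Apply Jensen's inequality, the Lipschitz bound in $x$, and the substitution $x'=\Phi_y(x)$. Since $F\ge0$, we obtain

$$
\int_\Omega F(x,Z)\,dx\le(1-2h)^{-d}\big(\mathcal L[u^*]+Ch\big)\le\mathcal L[u^*]+Ch .
$$

The pair $(u_h,\nabla u_h)$ differs from $Z$ only by the factor $1-2h$ in the gradient. Hence (3) gives $\mathcal L[u_h]\le\mathcal L[u^*]+Ch$.

Next, write

$$
u_h(x)=h^{-d}\int_\Omega u^*(x')\,\eta\Big(\frac{x'-\Phi_0(x)}h\Big)dx' .
$$

Differentiating the kernel gives $\|u_h\|_{C^2}\le Ch^{-d-2}$. The standard interpolation estimate then yields

$$
\|v-u_h\|_{W^{1,\infty}}\le C\Delta h^{-d-2}+Ch\le Ch .
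$$

A second application of (3) proves the bound on $\mathcal L[v]$, and (2) proves the bound on $v-u^*$. ∎

## Appendix B

*Proof of Proposition 7.2.* Put $l=|w|+1$. A one-tape Turing machine decides $L$ in time $T=2^{O(l)}$. Encode the rows of its computation table as functions $v_j:\{0,1\}^r\to\{0,1\}$, with $r=O(l)$, so that a fixed bit of $v_T$ is the answer.

By locality of the computation, there is a constant $c$ such that

$$
v_{j+1}(Z)=\Phi\big(Z;v_j(\sigma_1Z),\dots,v_j(\sigma_cZ)\big).
$$

Here $\Phi$, the maps $\sigma_i$, and $v_0$ are computable in polynomial time and linear space.

Choose $e=O(l)$ with $2^e\ge6crT$, and a prime field $\mathbb F$ of size between $2^e$ and $2^{e+1}$. Random field elements are drawn from $\{0,\dots,2^e-1\}$ by $e$ coin tosses. Let $\tilde v_j$ be the multilinear extension of $v_j$ over $\mathbb F$. Let $\Psi$ be the multilinear extension of the Boolean function

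$$
(Z,Y_1,\dots,Y_c,b_1,\dots,b_c)\mapsto[\,Y_i=\sigma_iZ\text{ for all }i\,]\cdot\Phi(Z;b_1,\dots,b_c).
$$

Then, for all $Z\in\mathbb F^r$,

$$
\tilde v_{j+1}(Z)=\sum_{Y_1,\dots,Y_c\in\{0,1\}^r}\Psi\big(Z,Y_1,\dots,Y_c,\tilde v_j(Y_1),\dots,\tilde v_j(Y_c)\big).
$$

Indeed, both sides are multilinear in $Z$ and agree at Boolean points. The summand has degree at most two in each of the $cr$ summation variables.

The verifier starts from the claim that the answer bit equals one. It reduces a claim about one value of $\tilde v_{j+1}$ to a claim about one value of $\tilde v_j$ in three stages, and rejects as soon as a check fails.

1. For each summation variable in turn, the player states the partial sum as a quadratic polynomial in that variable. The verifier checks that its values at $0$ and $1$ add up to the current claim, and then substitutes a random element.
2. At the resulting points $Y_1,\dots,Y_c$, the player states the values $\tilde v_j(Y_i)$. The verifier checks them against the current claim by evaluating $\Psi$.
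3. The player states the restriction of $\tilde v_j$ to the curve of degree at most $c-1$ through $Y_1,\dots,Y_c$. This is a polynomial of degree at most $(c-1)r$. The verifier checks it against the stated values, and keeps only the claim at a random point of the curve.

After $T$ reductions, the verifier checks the last claim by evaluating $\tilde v_0$.

If $w\in L$, a truthful player is always accepted. Two distinct polynomials of degree at most $D$ agree in at most $D$ points. So one reduction turns a false claim into a true one with probability at most $3cr\,2^{-e}$. If $w\notin L$, the acceptance probability is therefore at most $3crT\,2^{-e}\le\frac12$.

The verifier stores $O(r)$ field elements, that is, $O(l^2)$ bits. It finds the prime by exhaustive search and evaluates $\Psi$ and $\tilde v_0$ by summation over all Boolean points. It thus runs in time $2^{O(l)}$. We implement it on one tape, with the player's bits supplied by choice steps.

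Finally, we store this tape, padded with blanks, as a cyclic word of binary blocks of fixed length. A constant number of blocks is kept in the finite control, and the remaining $s$ bits form the queue. One Turing step is simulated by $O(s)$ read steps and at most one choice or coin step. We may take for $s$ any multiple of the block length with $s\ge Cl^2$. The total number of steps is then $s\,2^{O(l)}\le2^s$. The queue machine does not depend on the amount of padding. ∎

## Appendix C

*Proof of Lemma 7.4.* Write $\mathcal E[v]=\int_\Omega\big(|\nabla v|^2+(v-f)^2\big)$. Each residual $R_l$, and each expression $u_i-a$, has the form

$$
R[u]=u_i-\sum_{i'\ne i}\theta_{i'}u_{i'}-g,\qquad\theta_{i'}\ge0,\quad g\ge0. \tag{11}
$$

**(1)** Put $z_i=(V_i-u_i)_+$ and $v=u+z$, the componentwise maximum of $u$ and $V$. By (11), we have $R[v]\le\max\{R[u],R[V]\}$. Each derivative in $\mathcal P[v]$ equals, almost everywhere, either zero or the corresponding derivative of $u$. Hence $\mathcal P[v]\le\mathcal P[u]$.

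Integration by parts gives

$$
\mathcal E[v_i]-\mathcal E[u_i]=2\int_\Omega(-\Delta V_i+V_i-f)\,z_i-\|z_i\|_{H^1}^2\le-\|z_i\|_{H^1}^2 .
$$

Minimality of $u$ forces $z=0$.

**(2)** Taking $V=0$ in part 1 gives $u_i\ge0$. Now put $b=2a$, $z_i=(u_i-b)_+$ and $v=u-z$. Since $b$ depends only on $t$, the derivative terms of $\mathcal P$ do not increase when $u$ is replaced by $v$.

For a residual of the form (11), we have $R[v]\le b$ and $R[v]-R[u]\le\sum\theta_{i'}z_{i'}$. By convexity,

$$
(R[v])_+^p-(R[u])_+^p\le p\,b^{p-1}\sum\theta_{i'}z_{i'} .
$$

Over $R_0,\dots,R_5$, each component is subtracted with total weight at most three. These terms therefore increase by at most $6p\,a^{p-1}\sum_iz_i$. The terms $8(u_i-a)_+^p$ decrease by at least $8p\,a^{p-1}\sum_iz_i$. Thus

$$
\mathcal P[u]-\mathcal P[v]\ge2a^{p-1}\sum_iz_i .
$$

Since $b\ge0$, $b'(0)=0$ and $b'(1)\ge0$, integration by parts also gives

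$$
\mathcal E[u_i]-\mathcal E[v_i]=\|z_i\|_{H^1}^2+2\int_\Omega\big(b'\,\partial_tz_i+(b-f)z_i\big)\ge\|z_i\|_{H^1}^2-2\int_\Omega(b''+f)\,z_i .
$$

By the choice of $k$ and $\gamma$,

$$
b''+f\le(2k^2+1)\gamma\,t^{k-9}\le\gamma^{p-1}t^{k(p-1)}=a^{p-1}.
$$

Hence $\mathcal L_p[u]-\mathcal L_p[v]\ge\|z\|_{H^1}^2$, and so $z=0$.

**(3)** Choose a cutoff $\vartheta(t)\in[0,1]$ that equals $1$ for $t\le2\varepsilon$, vanishes for $t\ge3\varepsilon$, and satisfies $|\vartheta'|\le C/\varepsilon$. The penalty is convex, vanishes at $u=0$, and contains no $t$-derivatives. For $0<\sigma<1$, it follows that

$$
\mathcal P[(1-\sigma\vartheta^2)u]\le(1-\sigma\vartheta^2)\,\mathcal P[u].
$$

Compare $u$ with $(1-\sigma\vartheta^2)u$, divide by $\sigma$, and let $\sigma\to0$. This gives

$$
\int_\Omega\vartheta^2\mathcal P[u]\le-2\sum_i\int_\Omega\Big(\nabla u_i\cdot\nabla(\vartheta^2u_i)+\vartheta^2(u_i-f)u_i\Big).
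$$

We have $\nabla u_i\cdot\nabla(\vartheta^2u_i)=|\nabla(\vartheta u_i)|^2-(\vartheta')^2u_i^2$. Together with part 2, this yields

$$
\int_\Omega\vartheta^2\mathcal P[u]\le2\sum_i\int_\Omega\big((\vartheta')^2u_i^2+\vartheta^2fu_i\big)\le C\varepsilon\big(\varepsilon^{2k-2}+\varepsilon^{2k-9}\big)\le C\varepsilon^{2k-8}.
$$

**(4)** The Euler–Lagrange equation for $u_0$ is

$$
-\Delta u_0=f-u_0-4p\,(u_0-a)_+^{p-1}-\tfrac p2\,(u_0-u_3)_+^{p-1},
$$

with homogeneous Neumann conditions. By part 2, the right-hand side is bounded and at most $f$. Even reflection across the faces and interior regularity give $u_0\in W^{2,q}(\Omega)$ for all $q<\infty$. Hence $u_0\in C^1(\overline\Omega)$. ∎
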